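# Physical States Reconstruction of Uncertain Overparameterized Linear Systems without a Perturbation Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive observers of the physical state of an overparameterized linear system describe the perturbation by an exosystem and pass through the virtual state of the observer canonical form. This paper asks what can be reconstructed without such a model. The plant has one input and one output, parameters in a known compact set, and a minimum-phase perturbation channel of fixed relative degree $r_\delta$. Bounds are known on the control, the state, the perturbation and its first $m\ge0$ derivatives. It is shown that: (*i*) after a single step of the control, a finite-dimensional observer converges, in the absence of noise, to every state coordinate whose expression through the input and output is determined by the first $r_\delta+m-1$ Markov parameters; (*ii*) if the state and perturbation bound is large enough relative to the control bound, this condition is necessary, and no estimator or preassigned bounded probing signal improves the observer's noise error bound except in its constants; (*iii*) under the same proviso, the physical state can be reconstructible when neither the parameters nor the virtual state is. For ladder networks, the reconstructible coordinates and their optimal noise exponents are found explicitly. For smooth families with $n_\theta$ parameters, $r_\delta\ge 2n_\theta+2$ and a generic input matrix, boundedness of the perturbation is enough.

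## I. Introduction

An adaptive observer of a perturbed plant has to tell a parameter error from the effect of the perturbation. Existing designs do this in two ways.

Designs of the first kind assume an exosystem. Pyrkin, Bobtsov, Ortega and Isidori [2] allow it to be uncertain and reconstruct the state $\xi$ of the observer canonical form. Glushchenko and Lastochkin [1], [3] also identify the similarity matrix $T_I(\theta)$ and obtain the physical state $x=T_I\xi$. Besides the exosystem, [1] requires a perturbation of relative degree $n$, identifiable parameters, finite excitation and two algebraic hypotheses.

Designs of the second kind use only bounds on the perturbation. They are exact when the parameters are known [4], [5]. With unknown parameters, sliding-mode adaptive observers give an ultimate bound [6]. More recent estimators make the error vanish [7] or become arbitrarily small [8], [9]. These need persistent excitation and a signal that is uncorrelated with the perturbation.

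The example in [1] suggests another possibility. One of its three parameters enters both $\xi$ and $T_I$, but cancels when $x=T_I\xi$ is written in terms of the input and output. *Can the physical state be easier to reconstruct than the virtual one, to the point that the exosystem is not needed?*

The answer is positive. The contribution of this paper is a solvability criterion for arbitrary continuous parameterizations, together with an observer and a matching lower bound under noise (Theorems 1 and 2). The criterion is then evaluated for generic overparameterized plants and for ladder networks (Theorems 3 and 4). The exosystem, identifiability, persistent excitation and decorrelation are not assumed, and stable zeros are allowed. In return, unlike [1], the observer needs a priori bounds and a short open-loop step test.

Several tools are borrowed. The differentiator and its homogeneity analysis are due to Levant [10], [11]. Steps and fast signals have been used to find relative degrees [12] and to create virtual outputs [13], and Markov parameters are a classical means of testing identifiability [14]. The integral derivative estimates are of the type studied in [15]. The way they are combined is a recursive relative of the intersection of confidence intervals [16]. The lower bound uses the two-point method of optimal recovery [17]. Theorem 3 uses Whitney's dimension count, as in [18], and Theorem 4 uses the triangular structure of the moments of a tridiagonal matrix [19].

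**Notation and Definitions.** The maximum norm is $\|\cdot\|$, and $\mathrm{Proj}_I(a)$ is the point of an interval $I$ nearest to $a$. Also, $\lfloor a\rceil^\gamma=|a|^\gamma\operatorname{sign}a$, with $\lfloor0\rceil^0=[-1,1]$. The letter $c$ denotes positive constants that may change from line to line and do not depend on time, the trajectory or the noise level. The relation $a\asymp b$ means $c^{-1}b\le a\le cb$ for small values of the argument.

**Definition 1.** *Numbers $\lambda_0,\dots,\lambda_{r-1}>0$ are differentiator gains with settling time $T_0$ if every solution of*

$$
\begin{aligned}
\dot\sigma_k&=\sigma_{k+1}-\lambda_k\lfloor\sigma_0\rceil^{(r-k-1)/r},\quad k=0,\dots,r-2,\\
\dot\sigma_{r-1}&\in[-1,1]-\lambda_{r-1}\lfloor\sigma_0\rceil^0
\end{aligned}\tag{1}
$$

*with $\|\sigma(0)\|\le1$ vanishes for all $t\ge T_0$.*

Such gains exist for every $r$ [10], [11].

## II. Problem Statement

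For $t\ge0$, consider the plant

$$
\dot x=A(\theta)x+B(\theta)u+D(\theta)\delta,\qquad y=C^{\rm T}x+v, \tag{2}
$$

with physical state $x\in\mathbb R^n$ and scalar control $u$, perturbation $\delta$ and noise $v$. Only $u$ and $y$ are available.

**Assumption 1.** *The parameter $\theta$ belongs to a known compact set $\Theta\subset\mathbb R^{n_\theta}$. The vector $C$ and the continuous mappings $A,B,D$ are known. For all $\theta\in\Theta$, the polynomial $C^{\rm T}\mathrm{adj}\{sI-A\}D$ has the same degree $n-r_\delta$ and no roots with $\operatorname{Re}s\ge0$.*

The condition on the roots is the strong detectability used for known plants [4]. The setting of [1] has $r_\delta=n$.

**Assumption 2.** *The signals $u,v$ are Lebesgue measurable and $\delta\in W^{m,\infty}$, with*

$$
|u|\le U,\qquad \|x\|\le L,\qquad |\delta^{(i)}|\le L\ \ (0\le i\le m),\qquad |v|\le\varepsilon .
$$

*The integer $m\ge0$ and the bounds $U,L>0$ are known. The noise level $\varepsilon$ need not be known.*

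Such trajectories are called *admissible*. The perturbation may be correlated with the control in any way. Throughout,

$$r=r_\delta+m\ge2 .$$

The goal is to estimate $z=\ell^{\rm T}(\theta)x$ for a given continuous $\ell$. This covers the physical coordinates $x_j$ and the virtual coordinates

$$
\xi_j=\sum_{i=0}^{j-1}a_iC^{\rm T}A^{j-1-i}x,\qquad \det\{sI-A\}=\sum_{i=0}^na_is^{n-i}. \tag{3}
$$

An *experiment* is a preassigned control, bounded by $U/2$, on a finite interval $[0,t_1]$. After $t_1$ the control is arbitrary. An *estimator* is any map, causal or not, from the record $(u,y)$ to a function $\hat z$. The optimal error is

$$
\mathcal E(\varepsilon)=\inf\ \sup\ \limsup_{t\to\infty}|\hat z(t)-z(t)|,
$$

where the infimum is over experiments and estimators, and the supremum is over admissible trajectories that begin with the experiment. The signal $z$ is *reconstructible* if $\mathcal E(0)=0$.

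## III. Main Result

The plant is first rewritten as a chain of integrators that depends on $\theta$ only through $r-1$ Markov parameters. These are measured from one step of the control. It is then shown that no other experiment gives more.

### A. Parametrization

Elimination of $\delta$ from (2) gives the formal relation $z=Z_y(s,\theta)\,C^{\rm T}x+Z_u(s,\theta)\,u$, where

$$
Z_y=\frac{\ell^{\rm T}(sI-A)^{-1}D}{C^{\rm T}(sI-A)^{-1}D},\qquad Z_u=(\ell-Z_yC)^{\rm T}(sI-A)^{-1}B. \tag{4}
$$

Put $Z=(Z_y,Z_u)$. Let $p\le r_\delta-1$ be the largest degree over $\Theta$ of the polynomial part of $Z_y$, with $p=0$ if that part always vanishes. Using the Markov parameters $h_k=C^{\rm T}A^{k-1}B$, define

$$
\mathrm d(\theta,\theta')=\max_{1\le k\le r-1}|h_k(\theta)-h_k(\theta')|^{1/(r-k)}, \tag{5}
$$

$$
\Phi(\rho)=\max_{\mathrm d(\theta,\theta')\le\rho}\ \max_{0\le\omega\le1}\|Z(i\omega,\theta)-Z(i\omega,\theta')\|. \tag{6}
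$$

The function $\mathrm d$ satisfies the triangle inequality. The next proposition shows, in particular, that $\Phi$ is finite. Below, $\Delta$ denotes the value at $\theta'$ minus the value at $\theta$.

**Proposition 1.** *Let $\chi=\mathrm{col}\{x,\delta,\dots,\delta^{(m-1)}\}$, and pad $\ell$ with zeros to the same length. There are matrices $W,V,Q,P,R$, continuous in $\theta$ and with $Q$ Hurwitz, such that $w=W\chi\in\mathbb R^r$ and $\zeta=\chi-Vw$ satisfy*

$$
\dot w_k=w_{k+1}+h_{k+1}u\ \ (0\le k\le r-2),\qquad \dot w_{r-1}=f,\qquad y=w_0+v, \tag{7}
$$

$$
\dot\zeta=Q\zeta+Pw_0+Ru,\qquad z=g^{\rm T}w+\ell^{\rm T}\zeta,\qquad g=V^{\rm T}\ell. \tag{8}
$$

*If $r_\delta=n$, then $\zeta$, $P$ and $R$ vanish. Moreover:*

*1) Along admissible trajectories, $w,\zeta,f$ are bounded by known constants. Conversely, every solution of (7), (8) with $\zeta(0)=0$ and $|u|,\|w\|,|f|\le a$ comes from a solution of (2) with $\|\chi\|,|\delta^{(m)}|\le ca$. Here $c$ depends only on the plant family and $m$.*

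*2) The functions (4) are*

$$
\begin{aligned}
Z_y&=\sum_kg_ks^k+\ell^{\rm T}(sI-Q)^{-1}P,\\
Z_u&=-\sum_kg_k\sum_{j=1}^kh_js^{k-j}+\ell^{\rm T}(sI-Q)^{-1}R.
\end{aligned}\tag{9}
$$

*3) For $\kappa(t)=\ell^{\rm T}e^{Qt}[P\ \ R]$ and all $\theta,\theta'\in\Theta$,*

$$
\|\Delta g\|+\int_0^\infty\|\Delta\kappa\|\,dt\le c\,\Phi(\mathrm d(\theta,\theta')). \tag{10}
$$

*This proof and all later ones are given in the Appendix.*

### B. Adaptive Observer

Fix any $T>0$. The control is required to satisfy

$$
u=u_0\ \text{ on }[0,T),\qquad u=u_0+\mu\ \text{ on }[T,2T),\qquad\mu\ne0. \tag{11}
$$

On an interval where $u$ is constant, (7) gives

$$
w_0^{(k)}=w_k+h_ku\ \ (1\le k\le r-1),\qquad w_0^{(r)}=f. \tag{12}
$$

Since $w$ is continuous, $w_0^{(k)}$ jumps at $t=T$ by $\mu h_k$, whatever the perturbation is. So it is enough to estimate two one-sided derivatives.

Take gains from Definition 1 and put $h_0=0$. Choose $M$ so large that, along all admissible trajectories,

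$$
|f|\le M,\qquad |w_k|+|h_k|U\le M\big(T/(2T_0)\big)^{r-k},\quad 0\le k\le r-1.
$$

The following differentiator will be used twice, with $\hat w_r=\hat h_r=0$:

$$
\dot{\hat w}_k=\hat w_{k+1}+\hat h_{k+1}u-\lambda_kM^{\frac{k+1}r}\lfloor\hat w_0-y\rceil^{\frac{r-k-1}r},\quad 0\le k\le r-1. \tag{13}
$$

**Proposition 2.** *Let $w$ solve (7) with $|f|\le M$. Suppose that, for some $\rho\ge0$, $|v|\le M\rho^r$ and $|(\hat h_k-h_k)u|\le M\rho^{r-k}$ for $1\le k\le r-1$. If $\hat w(t')=0$ and $|w_k(t')|\le M(T/(2T_0))^{r-k}$ for all $k$, then*

$$|\hat w_k(t)-w_k(t)|\le cM\rho^{r-k},\qquad t\ge t'+T.$$

The first run of (13) gives the left derivatives at $T$. The right derivatives are harder to obtain. They are best read at a distance of order $\varepsilon^{1/r}$ from the step, which is unknown, and the step is not repeated.

Let $\Pi_k$ be the polynomial of degree less than $r$ such that, for $0\le j<r$, the integral $\int_0^1\Pi_k(s)s^j/j!\,ds$ equals $1$ if $j=k$ and $0$ otherwise. Put $\pi_k=\int_0^1|\Pi_k|\,ds$. For $\tau\in(0,T]$ and $1\le k\le r-1$, define

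$$
\begin{aligned}
Y_k(\tau)&=\tau^{-k}\int_0^1\Pi_k(s)\,y(T+\tau s)\,ds,\\
I_k(\tau)&=\{b:\ |b-Y_k(\tau)|\le2\pi_kM\tau^{r-k}\}.
\end{aligned}
$$

All $Y_k$ are computed from the $r$ integrators $\int_0^\tau s^jy(T+s)\,ds$. The estimation law is

$$
\frac{d\Psi_k}{d\tau}=r\tau^{r-1}\,\mathrm{Proj}_{I_k(\tau)}(\hat b_k),\qquad\Psi_k(0)=0,\qquad\hat b_k=\tau^{-r}\Psi_k. \tag{14}
$$

This is a gradient law with gain $r/\tau$ and a dead zone that widens with time. Once the dead zone exceeds the effect of the noise, later data cannot increase the error.

**Proposition 3.** *Equation (14) has a unique solution on $[0,T]$. If (11) holds and $\rho=(\varepsilon/M)^{1/r}\le T$, then*

$$|\hat b_k(T)-w_0^{(k)}(T^+)|\le(r+3)\pi_kM\rho^{r-k}.$$

The observer operates in three stages.

1. On $[0,T]$, run (13) with $\hat h=0$ and $\hat w(0)=0$. Store $\hat w(T)$.

2. On $[T,2T]$, run (14) with $\tau=t-T$. At $t=2T$, compute once

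$$
\hat h_k=\frac{\hat b_k(T)-\hat w_k(T)}\mu,\qquad\hat\theta\in\arg\min_{\vartheta\in\Theta}\max_{1\le k\le r-1}|h_k(\vartheta)-\hat h_k|^{\frac1{r-k}}. \tag{15}
$$

3. For $t\ge2T$, restart (13) from zero with these $\hat h_k$, and set

$$
\begin{aligned}
\dot{\hat\zeta}&=Q(\hat\theta)\hat\zeta+P(\hat\theta)y+R(\hat\theta)u,\qquad\hat\zeta(2T)=0,\\
\hat z&=g^{\rm T}(\hat\theta)\hat w+\ell^{\rm T}(\hat\theta)\hat\zeta.
\end{aligned}\tag{16}
$$

Any minimizer may be used in (15), and it need not be close to $\theta$. Since $\hat\theta\in\Theta$, the substitutions in (16) meet no singularity.

**Theorem 1.** *Let Assumptions 1 and 2 and condition (11) hold. There are $c,\gamma,\varepsilon_0>0$ such that, for all $\varepsilon\in[0,\varepsilon_0]$ and $t\ge3T$,*

$$
|\hat z(t)-z(t)|\le c\left[\Phi(c\,\varepsilon^{1/r})+\varepsilon^{1-p/r}\right]+ce^{-\gamma t}. \tag{17}
$$

*If $r_\delta=n$, the last term is absent. The observer does not use $\varepsilon$.*

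### C. Optimality and Solvability

The converse allows the probing to continue forever.

**Theorem 2.** *Let Assumption 1 hold. There is $c_*$, depending only on the plant family and $m$, such that the following is true when $L\ge c_*U$.*

*Fix $t_1\ge0$ and a measurable signal $u^\circ$ on $[0,\infty)$ with $|u^\circ|\le U/2$. Let $\mathcal U$ consist of $u^\circ$ and the controls obtained by adding $\frac U2\cos\omega t$, $\omega\in[0,1]$, to it for $t>t_1$. Then every estimator satisfies*

$$
\sup\ \limsup_{t\to\infty}|\hat z-z|\ge c^{-1}\left[\Phi(c^{-1}\varepsilon^{1/r})+\varepsilon^{1-p/r}\right],\qquad0\le\varepsilon\le\varepsilon_0, \tag{18}
$$

*where the supremum is over admissible trajectories with $u\in\mathcal U$. For $\varepsilon>0$ it is assumed that the perturbation affects $z$, i.e. $Z_y\not\equiv0$ for some $\theta$. The constants do not depend on $u^\circ$, $t_1$ or the estimator. If $r_\delta=n$, one may take $\mathcal U=\{u^\circ\}$.*

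Some restriction on $L/U$ is unavoidable, since for small $L$ a given control may have no admissible trajectory. Setting $\varepsilon=0$ in (17) and (18) gives the criterion.

**Corollary.** *Under Assumptions 1 and 2, $z$ is reconstructible if, for all $\theta,\theta'\in\Theta$,*

$$
h_k(\theta)=h_k(\theta')\ \ (1\le k\le r_\delta+m-1)\quad\Longrightarrow\quad Z(\cdot,\theta)=Z(\cdot,\theta'). \tag{19}
$$

*The noise-free error of (16) then decays exponentially, and it is zero for $t\ge3T$ if $r_\delta=n$. If $L\ge c_*U$, condition (19) is also necessary.*

If the transfer function from $u$ to $y$ determines $\theta\in\Theta$, then (19) holds for large $m$, because $h_1,\dots,h_{2n}$ determine that function. Bounded outputs of linear exosystems have bounded derivatives of all orders. Such plants are therefore covered in the setting of [1], without its two hypotheses, once the bounds are known.

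**Remark.** The step cannot be replaced by a smooth signal. Suppose that $u\in W^{l,\infty}$ with $1\le l\le r-1$, and that $\Delta h_j=0$ for $j<r-l$. If $w$ solves (7) for $\theta$, then

$$w_k'=w_k-\sum_{j=1}^k\Delta h_j\,u^{(k-j)}$$

solves it for $\theta'$, with $w_0'=w_0$ and with $w'-w$ and $f'-f$ bounded. By Proposition 1, the two parameters produce the same record when $L$ is large enough. Thus a Lipschitz control already loses $h_{r-1}$, and a multisine loses all the Markov parameters.

### D. Effect of Overparameterization

When the parameters are few, the structure of the plant generically replaces all information about the perturbation except its bound.

**Theorem 3.** *Let Assumptions 1 and 2 and condition (11) hold, let $A,B,D$ be $C^2$ near $\Theta$, and let $r_\delta\ge2n_\theta+2$. Replace $B$ by $B+K\,\mathrm{col}\{1,\theta\}$. For almost every $K\in\mathbb R^{n\times(n_\theta+1)}$, every $m\ge0$ and all sufficiently small $\varepsilon\ge0$, the observer ensures*

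$$\limsup_{t\to\infty}\|\hat x-x\|\le c\,\varepsilon^{(m+1)/r}.$$

*For $L\ge c_*U$, this order cannot be improved even if $\theta$ is known. The threshold is sharp: for $r_\delta=2n_\theta+1$ and $m=0$, there is a family in which (19) fails for a physical coordinate and all small $K$.*

Physical models are often not generic. A standard class is the ladder

$$
\dot x_j=\beta_j(x_{j-1}-x_{j+1})-\alpha_jx_j+D_j\delta,\qquad j=1,\dots,n, \tag{20}
$$

where $x_0=u$, $x_{n+1}=0$, $y=x_1+v$, and $D$ is the $r_\delta$-th unit vector. It describes lossy LC lines and multi-mass drives. Let $\theta=(\beta_1,\alpha_1,\dots,\beta_n,\alpha_n)$ range over a compact box with nonempty interior in the open positive orthant.

**Theorem 4.** *For the ladder (20), let Assumption 2 hold with $L\ge c_*U$, and put*

$$
\nu=\begin{cases}2j-2,&z=x_j,\quad 2\le j\le r_\delta,\\ 2n,&z=x_j,\quad j>r_\delta,\\ 2n,&z=\xi_j,\quad 2\le j\le r_\delta.\end{cases}
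$$

*Then $z$ is reconstructible if and only if $\nu<r$. In that case $\mathcal E(\varepsilon)\asymp\varepsilon^{1-\nu/r}$, and the observer attains this order.*

Three consequences follow.

- With a merely bounded perturbation ($m=0$), the reconstructible physical coordinates are exactly those with $j\le(r_\delta+1)/2$. The observer sees halfway from the sensor to the perturbation.
- With known parameters, the optimal error for $x_j$, $j\le r_\delta$, has order $\varepsilon^{1-(j-1)/r}$. Parameter uncertainty doubles the loss in the exponent.
- If $r_\delta=n\ge2$, the whole physical state is reconstructible exactly when $m\ge n-1$. No virtual coordinate other than the output is reconstructible until $m\ge n+1$.

## IV. Illustrative Example

The plant simulated in [1] can be analyzed in closed form:

$$
\dot x_1=(\theta_1+\theta_2)x_2+\theta_1\theta_2\delta,\qquad\dot x_2=\theta_2(x_3-x_1),\qquad\dot x_3=\theta_3(u-x_2),
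$$

with $y=x_3+v$. Let $\Theta$ be a compact box with nonempty interior on which $\theta_1\theta_2\theta_3\ne0$. Then $r_\delta=n=3$, $h_2=h_4=0$ and

$$
h_1=\theta_3,\qquad h_3=-\theta_2\theta_3^2,\qquad h_5=\theta_2^2\theta_3^2(\theta_1+\theta_2+\theta_3).
$$

In the coordinates (7),

$$
x_2=-\frac{w_1}{\theta_3},\qquad x_1=w_0+\frac{w_2}{\theta_2\theta_3},\qquad\xi_3=w_2+\theta_2(\theta_1+\theta_2+\theta_3)w_0.
$$

The parameters $\theta_3,\theta_2,\theta_1$ first appear in $h_1,h_3,h_5$, each linearly with a nonzero coefficient. The two-sided estimate of $\Phi$ in the proof of Theorem 4 therefore applies with $\nu=1,3,5$ for $x_2,x_1,\xi_3$. For $L\ge c_*U$, the optimal errors have the following orders.

| $m$ | $x_2$ | $x_1$ | $\xi_3$ |
|---|---|---|---|
| 0 | $\varepsilon^{2/3}$ | not reconstructible | not reconstructible |
| 1 | $\varepsilon^{3/4}$ | $\varepsilon^{1/4}$ | not reconstructible |
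| 2 | $\varepsilon^{4/5}$ | $\varepsilon^{2/5}$ | not reconstructible |
| 3 | $\varepsilon^{5/6}$ | $\varepsilon^{1/2}$ | $\varepsilon^{1/6}$ |

Without noise, the physical state is thus recovered exactly in finite time under every admissible Lipschitz perturbation.

The obstruction for $\xi_3$ can be checked directly. Replace $(\theta_1,\delta)$ by $(\theta_1',\delta')$, where

$$\theta_1'(x_2+\theta_2\delta')=\theta_1(x_2+\theta_2\delta).$$

Since $x_2$ has two bounded derivatives, $\delta'\in W^{m,\infty}$ for $m\le2$. The signals $u$, $y$ and $x$ do not change, while $\xi_3$ changes by $\theta_2(\theta_1'-\theta_1)x_3$. For $m=1,2$, a design that must first recover $\theta$ or $\xi$ therefore fails on a solvable problem.

## V. Conclusion

For plants with a minimum-phase perturbation channel and known bounds, condition (19) is sufficient for reconstruction of the physical state without a perturbation model. When $L\ge c_*U$ it is also necessary, and one step of the control is as good, up to constants, as any preassigned bounded probing signal.

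In contrast to [1]–[3], the observer uses neither an exosystem nor the virtual state, which may be impossible to reconstruct. In contrast to [7]–[9], it needs neither persistent excitation nor decorrelation. Sharp constants, unknown bounds and probing chosen by feedback are not treated here.

## Appendix

### A. Proof of Proposition 1

Write $\dot\chi=\mathcal A\chi+\mathcal Bu+\mathcal D\delta^{(m)}$ and $C^{\rm T}x=\mathcal C^{\rm T}\chi$. From $u$, this system has Markov parameters $h_k$. From $\delta^{(m)}$, it has relative degree $r$ and numerator $N(s)=C^{\rm T}\mathrm{adj}\{sI-A\}D$. Let $d=\mathcal C^{\rm T}\mathcal A^{r-1}\mathcal D\ne0$, and let $W$ have rows $\mathcal C^{\rm T}\mathcal A^k$, $0\le k<r$. Then (7) holds with

$$
f=\mathcal C^{\rm T}\mathcal A^r\chi+h_ru+d\,\delta^{(m)}. \tag{A1}
$$

Solving (A1) for $\delta^{(m)}$ gives $\dot\chi=\bar A\chi+\bar Bu+\bar Df$, where

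$$\bar D=\mathcal D/d,\qquad\bar A=\mathcal A-\bar D\mathcal C^{\rm T}\mathcal A^r,\qquad\bar B=\mathcal B-h_r\bar D.$$

Define

$$
\begin{aligned}
V&=[\bar A^{r-1}\bar D\ \cdots\ \bar D],&P&=\bar A^r\bar D,\\
Q&=\bar A(I-VW)-VW,&R&=(I-VW)\bar B.
\end{aligned}
$$

With $S$ the upper shift matrix, one has $W\bar A=SW$, $WV=I$ and $(\bar AV-VS)w=Pw_0$. Hence $\ker W$ is $\bar A$-invariant and contains $\zeta$, $P$ and $R$, and

$$\dot\zeta=\bar A\zeta+Pw_0+Ru.$$

The matrix $Q$ equals $\bar A$ on $\ker W$ and $-I$ on the range of $V$. This proves (8).

The determinant formula for a rank-one update gives $\det\{sI-\bar A\}=s^rN(s)/d$. Since $S$ is nilpotent, the restriction of $\bar A$ to $\ker W$ has characteristic polynomial $N/d$. So $Q$ is Hurwitz, and by compactness $\|e^{Qt}\|\le ce^{-\gamma t}$ uniformly on $\Theta$. If $r_\delta=n$, then $\ker W=\{0\}$.

1\) The direct bounds follow from continuity on $\Theta$. Conversely, $\zeta(0)=0$ keeps $\zeta$ in $\ker W$ and gives $\|\zeta\|\le ca$. Reversing the computation shows that $\chi=Vw+\zeta$ is a solution, with $\delta^{(m)}$ given by (A1).

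2\) Consider solutions proportional to $e^{st}$. For all but finitely many $s$, the amplitudes $\bar w_0$ and $\bar u$ can be chosen freely. By (7),

$$\bar w_k=s^k\bar w_0-\sum_{j=1}^kh_js^{k-j}\bar u.$$

Substituting into (8) and comparing with (4) gives (9).

3\) By (9), each component of $\Delta Z$ is a ratio $b(s)/a(s)$. The degree of $b$ is bounded, and $a=\det\{sI-Q(\theta)\}\det\{sI-Q(\theta')\}$ ranges over a compact set of monic Hurwitz polynomials. Consider two quantities:

- the maximum of $|b/a|$ on $i[0,1]$;
- the coefficient norm of the polynomial part of $b/a$, plus the $L^1$ norm of the impulse response of its strictly proper part.

Both are norms in $b$ and are continuous in $(a,b)$. They are therefore equivalent uniformly in $a$, which gives (10). ∎

### B. Proof of Proposition 2

The error $\sigma=(\hat w-w)/M$ satisfies (1) with two changes. The argument $\sigma_0$ is shifted by at most $\rho^r$, and the equation for $\sigma_{k-1}$ has an extra term bounded by $\rho^{r-k}$. Put $[\sigma]=\max_k|\sigma_k|^{1/(r-k)}$ and take $t'=0$.

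The right-hand side grows at most linearly. So there is $K_0\ge1$ such that $[\sigma(0)]\le1$ and $\rho\le1$ imply $[\sigma]\le K_0$ on $[0,T_0]$.

There is also $\rho_0\in(0,1]$ such that $[\sigma(0)]\le1$ and $\rho\le\rho_0$ imply $[\sigma(T_0)]\le1/2$. Otherwise, a sequence of counterexamples with $\rho\to0$ has a uniformly convergent subsequence. The inclusion (1) is upper semicontinuous with compact convex values, so the limit solves it [20]. This contradicts Definition 1.

The perturbed inclusion is invariant under $(t,\sigma_k,\rho)\mapsto(at,a^{r-k}\sigma_k,a\rho)$. Let $\rho>0$ and $a_*=\rho/\rho_0$. If $[\sigma(t)]\le a$ and $a\ge a_*$, it follows that

$$[\sigma]\le K_0a\ \text{ on }[t,t+aT_0],\qquad[\sigma(t+aT_0)]\le a/2.$$

Repeated halving reaches $[\sigma]\le a_*$ no later than $2T_0[\sigma(0)]\le T$. Repeated use of $a=a_*$ then gives $[\sigma]\le K_0a_*$ for all later times. The case $\rho=0$ follows by letting $\rho\downarrow0$. ∎

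### C. Proof of Proposition 3

Since $|Y_k|\le c\tau^{-k}$ and $k\le r-1$, the right-hand side of (14) is bounded. It is measurable in $\tau$ and continuous in $\Psi_k$ for $\tau>0$, so a Carathéodory solution exists. It satisfies

$$
\hat b_k(\tau)=\frac r{\tau^r}\int_0^\tau s^{r-1}\mathrm{Proj}_{I_k(s)}(\hat b_k(s))\,ds,\qquad\frac{d\hat b_k}{d\tau}=\frac r\tau\big(\mathrm{Proj}_{I_k}(\hat b_k)-\hat b_k\big). \tag{A2}
$$

By the first formula, two solutions $\hat b_k$ differ by at most the length of $I_k(\tau)$, which tends to zero with $\tau$. By the second, their distance does not increase, because projection is nonexpansive. This proves uniqueness.

Put $b_k=w_0^{(k)}(T^+)$. Taylor's formula and (12) give

$$|Y_k(\tau)-b_k|\le\pi_k(M\tau^{r-k}+\varepsilon\tau^{-k}).$$

So every point of $I_k(s)$ is within $\pi_k(3Ms^{r-k}+\varepsilon s^{-k})$ of $b_k$. For $\rho>0$, the first formula in (A2) yields

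$$
|\hat b_k(\rho)-b_k|\le\pi_kM\rho^{r-k}\Big(\frac{3r}{2r-k}+\frac r{r-k}\Big)\le(r+3)\pi_kM\rho^{r-k}.
$$

For $\tau\ge\rho$ one has $\varepsilon\le M\tau^r$, so $b_k\in I_k(\tau)$. By the second formula, $|\hat b_k-b_k|$ does not increase on $[\rho,T]$. If $\varepsilon=0$, the bound holds with every small $\rho>0$, so the error is zero. ∎

### D. Proof of Theorem 1

Let $\rho=(\varepsilon/M)^{1/r}\le\min\{1,T\}$. By (12), on $[0,T]$ the vector with entries $w_k+h_ku_0$ solves (7) with zero Markov parameters. Continue it beyond $T$ with $f=v=0$, which does not affect $\hat w(T)$. Proposition 2 gives

$$|\hat w_k(T)-w_0^{(k)}(T^-)|\le c\rho^{r-k}.$$

Together with Proposition 3, this gives $|\hat h_k-h_k(\theta)|\le c\rho^{r-k}$. The minimality of $\hat\theta$ and the triangle inequality imply $\mathrm d(\hat\theta,\theta)\le c\rho$. Proposition 2, applied with $c\rho$ and $t'=2T$, gives $|\hat w_k-w_k|\le c\rho^{r-k}$ for $t\ge3T$.

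Subtract (8) from (16), taking $\theta'=\hat\theta$:

$$
\begin{aligned}
\hat z-z={}&\Delta g^{\rm T}w+\int_{2T}^t\Delta\kappa(t-s)\begin{bmatrix}w_0(s)\\u(s)\end{bmatrix}ds\\
&+g^{\rm T}(\hat\theta)(\hat w-w)+\int_{2T}^t\kappa(t-s,\hat\theta)\begin{bmatrix}v(s)\\0\end{bmatrix}ds-\ell^{\rm T}e^{Q(t-2T)}\zeta(2T).
\end{aligned}
$$

By (10), the first line is at most $c\Phi(c\rho)$ in absolute value. Since $g_k=0$ for $k>p$, the next two terms are at most $c\rho^{r-p}+c\varepsilon$. The last term is at most $ce^{-\gamma t}$, and it vanishes if $r_\delta=n$. ∎

### E. Proof of Theorem 2

Denote the left-hand side of (18) by $J$. Suppose that two admissible trajectories have the same control in $\mathcal U$ and $|w_0'-w_0|\le\varepsilon$. The noises $v=w_0'-w_0$ and $v'=0$ make their records equal. Hence

$$
\limsup_{t\to\infty}|z'-z|\le2J. \tag{A3}
$$

*Step 1: an auxiliary filter.* For $\tau\in(0,1]$ and $\eta\in\mathbb R^{r-1}$, let $e=E_\tau[\eta,u]$ solve, with $e(0)=0$,

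$$
\dot e_k=e_{k+1}+\eta_{k+1}u\ \ (k\le r-2),\qquad\dot e_{r-1}=e_r:=-\sum_{k<r}\binom rk\tau^{k-r}e_k.
$$

In the variables $\tau^{k-r}e_k$ and the time $t/\tau$, this system has characteristic polynomial $(s+1)^r$ and inputs $\tau^{k-r}\eta_ku$. So there is $c_1\ge1$, depending only on $r$, such that

$$
|e_k|\le c_1U\tau^{r-k}\max_j\big(\tau^{j-r}|\eta_j|\big),\qquad0\le k\le r. \tag{A4}
$$

Write $h=(h_1,\dots,h_{r-1})$. Then $w^\circ=E_1[h(\theta),u^\circ]$ solves (7) for $\theta$ and $u^\circ$.

All solutions below have $\zeta(0)=0$ and $\|w\|,|f|\le cU$, where $c$ depends only on the plant family and $m$. By Proposition 1, they are admissible when $L\ge c_*U$ for a suitable $c_*$. Let $\varepsilon>0$ be small, and set $\tau=(\varepsilon/(c_1U))^{1/r}$.

*Step 2: the term that is present for known parameters.* Add to $w^\circ$ the vector $\mathrm{col}\{\phi,\dots,\phi^{(r-1)}\}$, where $\phi=U\tau^r\cos\omega t$ and $0\le\omega\le1/\tau$. The derivatives of $\phi$ up to order $r$ are bounded by $U$, and $|\phi|\le\varepsilon$. By (9) and (A3),

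$$U\tau^r|Z_y(i\omega,\theta)|\le2J.$$

If $p\ge1$, choose $\theta$ with $g_p(\theta)\ne0$ and take $\omega=1/\tau$. If $p=0$, fix $\theta$ and $\omega$ with $Z_y(i\omega,\theta)\ne0$. In both cases, for small $\tau$,

$$
\tau^{r-p}\le cJ. \tag{A5}
$$

*Step 3: the parametric term.* Let $\mathrm d(\theta,\theta')\le\tau$. If $(u,w)$ solves (7) for $\theta$, then $w'=w+E_\tau[\Delta h,u]$ solves it for $\theta'$. By (A4), $|w_0'-w_0|\le\varepsilon$.

The difference $\Lambda(u,w)=z'-z$ is linear in $(u,w)$. Apply (A3) to $(u^\circ,w^\circ)$ and to $(u^\circ+u^c,w^\circ+w^c)$, and subtract. This gives

$$\limsup_{t\to\infty}|\Lambda(u^c,w^c)|\le4J$$

for each of the following two choices, where $\omega\in[0,1]$.

(a) Take $u^c=0$ and $w_k^c=(d/dt)^k\,U\cos\omega t$. Then $\Lambda$ tends to a sinusoid of amplitude $U|\Delta Z_y(i\omega)|$. Hence $|\Delta Z_y(i\omega)|\le cJ$.

(b) Take $u^c=\frac U2\cos\omega t$ for $t>t_1$, $u^c=0$ before that, and $w^c=E_1[h(\theta),u^c]$. Let $e=E_\tau[\Delta h,u^c]$. All signals tend to sinusoids. By (A4), the complex amplitudes of $w_0^c$ and $e_0$ satisfy $|\bar w_0|\le cU$ and $|\bar e_0|\le\varepsilon$. The amplitude of $\Lambda$ is

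$$
\left|\tfrac U2\Delta Z_u(i\omega)+\Delta Z_y(i\omega)\bar w_0+Z_y(i\omega,\theta')\bar e_0\right|.
$$

With (a) and (A5), this gives $|\Delta Z_u(i\omega)|\le c(J+\varepsilon)\le cJ$.

Thus $\Phi(\tau)\le cJ$, which together with (A5) proves (18).

If $r_\delta=n$, choice (b) is unnecessary. In that case $Z_y$ is a polynomial, so (a) gives $\|\Delta g\|\le cJ$. Then (9) gives $|\Delta Z_u(i\omega)|\le c(\|\Delta g\|+\tau^{r-p})\le cJ$.

For $\varepsilon=0$, omit Step 2 and repeat Step 3 with $\Delta h=0$ and $w'=w$. ∎

### F. Proof of Theorem 3

Put $l=2n_\theta+1\le r_\delta-1$. By the relative degree condition, the matrix $\mathcal O(\theta)$ with rows $C^{\rm T}A^k$, $0\le k<l$, has rank $l$ on $\Theta$ and hence on a neighborhood of it. On that neighborhood consider

$$H_K(\theta)=\mathrm{col}\{h_1,\dots,h_l\}=\mathcal O(\theta)\big(B(\theta)+K\,\mathrm{col}\{1,\theta\}\big)$$

and the two equations

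$$H_K(\theta)=H_K(\theta')\ \ (\theta\ne\theta'),\qquad\nabla_\theta H_K(\theta)\,q=0\ \ (q^{\rm T}q=1).$$

The vectors $\mathrm{col}\{1,\theta\}$ and $\mathrm{col}\{1,\theta'\}$ are independent, and so are $\mathrm{col}\{1,\theta\}$ and $\mathrm{col}\{0,q\}$. Hence the derivative of each equation with respect to $K$ has rank $l$. The solution sets are $C^1$ manifolds of dimensions $\dim K-1$ and $\dim K-2$, so their projections to the space of $K$ have measure zero.

For every other $K$, the map $H_K$ is an injective immersion. By compactness, $\|\theta-\theta'\|\le c\|\Delta H_K\|$ on $\Theta$. By (9), $Z(i\omega,\cdot)$ is Lipschitz uniformly in $\omega\in[0,1]$. Thus, for $\rho\le1$,

$$\Phi(\rho)\le c\rho^{r-l}\le c\rho^{m+1}.$$

Since $r-p\ge m+1$, Theorem 1 gives the upper bound. A coordinate with $D_j\ne0$ has $p=r_\delta-1$, so Theorem 2 with a one-point set $\Theta$ gives the lower bound.

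For sharpness, let $n=r_\delta=2n_\theta+1$, and let $\Theta$ be a ball with distinct interior points $\theta',\theta''$. Choose a smooth $a(\theta)>0$ with $a(\theta')\ne a(\theta'')$. Choose a smooth map $G$ into $\mathbb R^{2n_\theta}$ that equals $(\theta-\theta',0)$ near $\theta'$ and $(0,\theta-\theta'')$ near $\theta''$. The plant

$$\dot x_k=ax_{k+1}+a^{1-k}G_ku\ \ (k<n),\qquad\dot x_n=\delta,\qquad y=x_1+v$$

has $h=G$. By the implicit function theorem, the double point $G(\theta')=G(\theta'')$ persists for all small $K$. For $z=x_2$ one has $Z_y=s/a(\theta)$, which differs at its two preimages. So (19) fails. ∎

### G. Proof of Theorem 4

Let $A_t$ be the block of $A$ on the nodes $j>r_\delta$. The perturbation has relative degree $r_\delta$, and its zeros are the eigenvalues of $A_t$. The Lyapunov function $\sum_{j>r_\delta}x_j^2/\beta_j$ shows that $A_t$ is Hurwitz. So Assumption 1 holds.

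*Markov parameters.* The number $h_k/\beta_1=(A^{k-1})_{11}$ is a sum over closed walks of length $k-1$ from node 1. Exactly one such walk of length $2j-2$ reaches node $j$. Exactly one of length $2j-1$ uses the loop at node $j$, and none goes farther. Therefore

$$
\begin{aligned}
h_{2j-1}&=(-1)^{j-1}(\beta_1\cdots\beta_{j-1})^2\beta_j+\text{a polynomial in }\theta_1,\dots,\theta_{2j-2},\\
h_{2j}&=(-1)^j(\beta_1\cdots\beta_{j-1})^2\beta_j\alpha_j+\text{a polynomial in }\theta_1,\dots,\theta_{2j-1}.
\end{aligned}
$$

By induction, for $\nu\le2n$ the vector $(\theta_1,\dots,\theta_\nu)$ is a Lipschitz function of $(h_1,\dots,h_\nu)$ on the box. A change of $\theta_\nu$ alone leaves $h_1,\dots,h_{\nu-1}$ unchanged.

*Two-sided estimate of $\Phi$.* Suppose that $Z$ depends only on $\theta_1,\dots,\theta_\nu$, and that $\partial Z_y/\partial\theta_\nu\not\equiv0$ at an interior point.

Let $\nu<r$. The Lipschitz property gives $\Phi(\rho)\le c\rho^{r-\nu}$ for $\rho\le1$. Changing only $\theta_\nu$ by a small multiple of $\rho^{r-\nu}$ gives $|\Delta h_k|\le\rho^{r-\nu}\le\rho^{r-k}$ for $\nu\le k<r$. It changes $Z_y$ by at least $c^{-1}\rho^{r-\nu}$ at a fixed frequency in $[0,1]$. Hence $\Phi(\rho)\asymp\rho^{r-\nu}$.

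If $\nu\ge r$, a fixed small change of $\theta_\nu$ leaves $h_1,\dots,h_{r-1}$ unchanged, so $\Phi(0)>0$.

*The values of $\nu$.* Let $Z^{(j)}$ correspond to $x_j$. Then $Z^{(0)}=(0,1)$, $Z^{(1)}=(1,0)$ and

$$Z^{(j+1)}=Z^{(j-1)}-\frac{s+\alpha_j}{\beta_j}Z^{(j)},\qquad1\le j<r_\delta.$$

For $2\le j\le r_\delta$, the function $Z^{(j)}$ thus depends only on $\theta_1,\dots,\theta_{2j-2}$. It has $p=j-1$, and

$$\partial Z_y^{(j)}/\partial\alpha_{j-1}=-Z_y^{(j-1)}/\beta_{j-1}\not\equiv0.$$

For $j>r_\delta$, put $F=(sI-A_t)^{-1}$, indexed by node numbers. Then

$$Z^{(j)}=\beta_{r_\delta+1}F_{j,r_\delta+1}Z^{(r_\delta)},\qquad\partial F_{j,r_\delta+1}/\partial\alpha_n=-F_{j,n}F_{n,r_\delta+1}.$$

No entry of the resolvent of an irreducible tridiagonal matrix vanishes identically. Hence $\nu=2n$.

For $z=\xi_j$ with $2\le j\le r_\delta$, equation (3) gives $Z_y=s^{j-1}+a_1s^{j-2}+\dots+a_{j-1}$. Here $a_1=\alpha_1+\dots+\alpha_n$, so again $\nu=2n$.

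In all cases $p\le\nu$, and Theorems 1 and 2 complete the proof. ∎
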